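\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{A Short Proof of Stability and Convergence\\ in Two-Group Network Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Mohagheghi, Ma and Bullo on pairwise stability and convergence for two groups. As in that theorem, the link cost is below $\delta-\delta^2$, where $\delta$ is the benefit of a direct link. One inequality shows that the groups become cliques and that, unless every link between them is worth its cost, these links become a matching. One count then gives the size of the matching. The argument applies to every initial network and to every schedule that selects each pair infinitely often. It also corrects the original statement at finitely many threshold values. The same inequality leads to a short proof of the two-group efficiency theorem.
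\end{abstract}

\begin{IEEEkeywords}
connections model, pairwise stability, formation dynamics, matchings
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation and problem description}

\IEEEPARstart{A}{contact} between two teams helps many people, but only two of them pay for it. Mohagheghi, Ma and Bullo~\cite{MMB} ask how many such contacts self-interested individuals will maintain. Their central result, \cite[Theorem~IV.1]{MMB}, treats two groups whose links are cheap enough for each group to be a clique. As coordination between the groups gains importance, the stable network acquires bridges one at a time, at explicit thresholds, and finally jumps to the complete graph. The theorem also asserts that myopic link revision leads to this network. Our purpose is to prove the theorem as directly as possible.

\subsection{Related literature}

The connections model and pairwise stability are due to Jackson and Wolinsky~\cite{JW}, and so is the use of $\delta-\delta^2$ as a lower bound on the benefit of a link. Watts~\cite{W} and Jackson and Watts~\cite{JWa} developed the dynamics in which one random pair at a time revises its link.

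Jackson and Rogers~\cite{JR} and de Mart\'i and Zenou~\cite{MZ} study communities whose internal links are cheaper than their external ones. Heydari, Heydari and Mosleh~\cite{HHM} find efficient structures with parallel bridges in such a setting. In a model with different payoffs, Bullinger, Lenzner and Melnichenko~\cite{BLM} use the fact that, between two cliques, one of an individual's several external links shortens only one of that individual's distances. We use this fact too.

The only earlier proof of the theorem that we know is in~\cite{MMB}. It draws on two preceding theorems, and then compares payoffs separately for the second link between the cliques, for the $k$th link, and for the complete graph, with subcases for the position of the new link. The marginal benefits that we use already occur in those comparisons.

\subsection{Statement of contribution}

We work under the hypotheses of~\cite[Theorem~IV.1]{MMB}: two groups, and link cost $c<\delta-\delta^2$. Our contribution is an order of argument that removes most of the computation. We reduce to matchings \emph{before} calculating any threshold, so that only one kind of link has to be evaluated. We also argue along an arbitrary run of the dynamics. Since a stable network is a constant run, existence, uniqueness and convergence come from the same argument. No result from the literature is used.

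The conclusion is stronger than the original in two ways. The initial network is arbitrary, whereas in~\cite{MMB} it has no links between the groups. The stable networks are also determined at the thresholds themselves. At some of these values the statement in~\cite{MMB} is false; Remark~\ref{rem:compare} lists them, and Example~\ref{ex:ties} gives counterexamples. Everywhere else we prove it as stated.

To complete the two-group picture, Section~\ref{sec:eff} reproves the efficiency theorem \cite[Theorem~IV.4]{MMB}. The stability proof does not depend on that section.

\subsection{Preliminaries}

A network is a simple undirected graph on $n$ individuals, identified with its set of links $\E$. We write $\E+ij$ and $\E-ij$ for the network with the link $ij$ present and absent, respectively. The graph distance is $d_{ij}(\E)$, with $d_{ij}=\infty$ if there is no path. The complete graph is $K_n$.

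\section{Two-Group Network Formation Model}

The individuals form two groups $P_1,P_2$ of sizes $s_1,s_2\ge3$, and $s=\min\{s_1,s_2\}$. A link between the groups is an \emph{interconnection}. Fix $0<\delta<1$, a link cost $c>0$, and the importance $F\in[0,1]$ of intergroup coordination (written $F_{12}$ in~\cite{MMB}). Put $\hat F_{ij}=1$ if $i,j$ are in the same group and $\hat F_{ij}=F$ otherwise. With $\delta^\infty=0$, the payoff of $i$ is
\[
U_i(\E)=\sum_{l\ne i}\hat F_{il}\,\delta^{d_{il}(\E)}-c\deg_{\E}(i),
\]
and the \emph{gain} of $i$ from the link $ij$ is
\[
\Delta_{ij}=U_i(\E+ij)-U_i(\E-ij).
\]

\emph{Formation Dynamics:} One pair $ij$ is selected in each period. If its link is absent, it is added exactly when $\Delta_{ij}$ and $\Delta_{ji}$ are nonnegative and not both zero. If its link is present, it is removed exactly when one of these gains is negative.

\begin{definition}[Pairwise Stability]
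A network is \emph{pairwise stable}, or simply \emph{stable}, if no selection changes it. That is, no existing link has a negative gain, and whenever a missing link has a positive gain at one end, it has a negative gain at the other.
\end{definition}

A run is \emph{fair} if it selects every pair infinitely often. The uniform random selection of~\cite{MMB} is fair with probability one. If a fair run stops changing, its final network is stable. Conversely, a run from a stable network is constant. Hence \emph{any property that eventually holds along every fair run holds in every stable network.}

For $0\le k\le s$, let $M_k$ be the network made of the cliques on $P_1$ and $P_2$ together with $k$ pairwise disjoint interconnections. It is defined up to relabeling within the groups, and uniqueness is always meant in this sense.

The threshold functions of~\cite{MMB} are
\[
y_1(r)=\delta+(r-1)\delta^2,\quad y_2(r)=(1-\delta)y_1(r),
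\]
and $y_3=\delta-\delta^2$. We set $b_1(r)=y_1(r)$ and, for $k\ge2$,
\begin{equation}\label{eq:b}
\begin{aligned}
b_k(r)&=\delta-\delta^3+(r-k)(\delta^2-\delta^3)\\
&=y_2(r)-(k-2)\delta y_3 .
\end{aligned}
\end{equation}
Each $b_k(r)$ is strictly increasing in $r$, and $b_1(s)>\dots>b_{s+1}(s)=y_3$. Thus the thresholds
\[
\theta_k=\frac{c}{b_k(s)}=\max_{r\in\{s_1,s_2\}}\frac{c}{b_k(r)}
\]
satisfy $0<\theta_1<\dots<\theta_{s+1}=c/y_3$. Put $\theta_0=-\infty$.

\section{Formation of Cliques}

\begin{lemma}[Gain from a Link]\label{lem:gain}
For every network $\E$ and pair $ij$, with $d=d_{ij}(\E-ij)$,
\begin{equation}\label{eq:gain}
\Delta_{ij}\ \ge\ \hat F_{ij}(\delta-\delta^{d})-c\ \ge\ \hat F_{ij}\,y_3-c .
\end{equation}
Equality holds throughout if everyone is within two steps of $i$ in $\E-ij$.
\end{lemma}

\begin{proof}
The link increases no distance, and it reduces $d_{ij}$ from $d\ge2$ to $1$. If everyone is already within two steps of $i$, then $d=2$ and no other distance from $i$ changes.
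\end{proof}

When $c<y_3$, both gains from a link inside a group are therefore positive in every network. Such a link is present from its first selection onward, so every fair run contains both cliques from some time on.

\section{Two-Group Connectivity Structure}

\subsection{Pairwise Stability}

\begin{theorem}[Stability and Convergence]\label{thm:main}
Assume $c<y_3$. From any initial network, every fair run reaches a stable network in finitely many periods. The stable networks are exactly the following:
\begin{enumerate}
\item\label{it:open} $M_k$, if $\theta_k<F<\theta_{k+1}$ with $0\le k\le s$;
\item\label{it:full} $K_n$, if $F>c/y_3$;
\item\label{it:tie} if $F=\theta_k$ with $1\le k\le s$: $M_k$ when $s_1\ne s_2$, and both $M_{k-1}$ and $M_k$ when $s_1=s_2$;
\item\label{it:last} if $F=c/y_3$: all networks of diameter at most two that contain both cliques, among them $M_s$ and $K_n$.
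\end{enumerate}
\end{theorem}

\begin{proof}
Take a fair run, and discard the periods before both cliques are complete.

If $F>c/y_3$, all gains are positive by~\eqref{eq:gain}, so the run ends at $K_n$. This gives~\ref{it:full}. If $F=c/y_3$, no gain is negative, so links are only added and the run stops. By Lemma~\ref{lem:gain}, a pair at distance greater than two then has positive gains, while at diameter at most two every missing interconnection has zero gains. This gives~\ref{it:last}. From now on let $F<c/y_3$.

\emph{The interconnections become disjoint.} An individual with one interconnection is within two steps of everyone. By Lemma~\ref{lem:gain}, that individual's gain from any other interconnection is $Fy_3-c<0$. So a selected interconnection is refused or removed if it shares an endpoint with another one that is present. Once every pair has been selected, no two interconnections can share an endpoint: the one selected more recently would have met the other, and would now be absent. From then on, every change is a step between $M_{k-1}$ and $M_k$ for some $1\le k\le s$.

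\emph{Their number is monotone.} Let $ij$ be the link involved in such a step, and let $r$ be the size of the group of $j$. If $k=1$, the link gives $i$ access to $j$ at distance $1$ and to $r-1$ others at distance $2$. If $k\ge2$, it brings $j$ from distance $3$ to $1$, brings the $r-k$ still unmatched members of that group from $3$ to $2$, and changes no other distance from $i$. In both cases
\[
\Delta_{ij}=Fb_k(r)-c .
\]
The smaller of the two gains is thus $Fb_k(s)-c$, which has the sign of $F-\theta_k$. When it is zero, the other gain is positive exactly if $s_1\ne s_2$. Hence the permitted steps are
\begin{align*}
M_k\to M_{k-1}&\iff F<\theta_k,\\
M_{k-1}\to M_k&\iff F>\theta_k,\ \text{or}\ F=\theta_k\text{ and }s_1\ne s_2 .
\end{align*}
No step is permitted in both directions, so the number of interconnections is monotone and the run stops. The stable networks are the $M_k$ that permit neither a step down nor a step up. As the thresholds increase with $k$, these are the networks in~\ref{it:open} and~\ref{it:tie}.
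\end{proof}

The four cases exhaust the values of $F$, so they give necessary as well as sufficient conditions.

\begin{corollary}\label{cor:iff}
Assume $c<y_3$ and $1\le k\le s$. There is a unique stable structure, and it has exactly $k$ interconnections, if and only if
\[
\begin{cases}
\theta_k\le F<\theta_{k+1},&\text{when }s_1\ne s_2,\\
\theta_k<F<\theta_{k+1},&\text{when }s_1=s_2.
\end{cases}
\]
The unique stable structure is $K_n$ if and only if $F>c/y_3$. In each of these cases, Formation Dynamics with uniform random selection reaches that structure with probability one, from any initial network.
\end{corollary}

\begin{remark}\label{rem:compare}
Corollary~\ref{cor:iff} is \cite[Theorem~IV.1]{MMB}, except for the left endpoints. That theorem includes the left endpoint for $k=1$ and excludes it for $k\ge2$, whatever the group sizes. Its ``if'' part therefore fails at $F=\theta_1$ when $s_1=s_2$, and its ``only if'' part fails at $F=\theta_2,\dots,\theta_s$ when $s_1\ne s_2$. There is no other discrepancy.
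\end{remark}

\begin{example}\label{ex:ties}
Let $\delta=1/2$, $c=1/5$ and $s_1=3\le s_2$, so that $\theta_1=1/5$, $\theta_2=2/5$ and $c/y_3=4/5$.
\begin{enumerate}
\item For $s_2=3$ and $F=1/5$, both gains from the first interconnection are zero. Both $M_0$ and $M_1$ are stable.
\item For $s_2=5$ and $F=2/5$, the gains from a second disjoint interconnection are $0$ and $1/10$, so it is added. Only $M_2$ is stable. These are the parameters of \cite[Example~IV.2]{MMB}, where $M_1$ is also reported as stable, contrary to \cite[Definition~II.1]{MMB}.
\item For $F=1/2$, start from the empty network and select $ij$ and then $ij'$, with $i\in P_1$ and $j,j'\in P_2$. Both links form, and at least one must later be removed. So a convergence proof has to allow for removals, even when the initial network has no interconnections.
\end{enumerate}
\end{example}

\subsection{Efficiency}\label{sec:eff}

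A network is \emph{efficient} if it maximizes $v(\E)=\sum_iU_i(\E)$. Put $\eta_0=0$, $\eta_{s+1}=c/y_3$ and, for $2\le k\le s$,
\[
\eta_1=\frac{c\delta}{y_1(s_1)y_1(s_2)},\qquad
\eta_k=\frac{c}{y_3\,(1+(n-2k+1)\delta)} .
\]
This sequence is strictly increasing, because $n\ge2s$ and $y_1(s_1)y_1(s_2)/\delta>\delta(1+(n-2)\delta)>y_3(1+(n-3)\delta)$.

\begin{theorem}[Efficiency]\label{thm:eff}
Assume $c<y_3$. Every efficient network contains both cliques. Moreover:
\begin{enumerate}
\item\label{it:e1} for $0\le k\le s$, some efficient network has exactly $k$ interconnections if and only if $\eta_k\le F\le\eta_{k+1}$;
\item\label{it:e2} if $F<c/y_3$, no efficient network has more than $s$ interconnections;
\item\label{it:e3} $K_n$ is efficient if and only if $F\ge c/y_3$, and it is the only efficient network if $F>c/y_3$.
\end{enumerate}
\end{theorem}

\begin{proof}
A new link $ij$ harms no third party, so by~\eqref{eq:gain} it raises $v$ by at least $2(\hat F_{ij}y_3-c)$. Hence efficient networks contain both cliques, and $K_n$ is efficient for $F\ge c/y_3$, uniquely so for $F>c/y_3$.

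Now let $F\le c/y_3$. Suppose that $\E$ contains both cliques and $e\ge1$ interconnections, and that $u_\alpha$ members of $P_\alpha$ have no interconnection. Of the $s_1s_2$ intergroup pairs, $e$ are at distance $1$, $u_1u_2$ are at distance $3$, and the rest are at distance $2$. Therefore
\begin{equation}\label{eq:v}
\frac{v(\E)-v(M_0)}{2}=Fs_1s_2\delta^2+e(Fy_3-c)-F\delta y_3u_1u_2 .
\end{equation}
For $k=\min\{e,s\}$ we have $e\ge k$ and $u_1u_2\ge(s_1-k)(s_2-k)$. So $v(\E)\le v(M_k)$, strictly if $e>s$ and $F<c/y_3$. This proves~\ref{it:e2} and the rest of~\ref{it:e3}, and it reduces~\ref{it:e1} to comparing $M_0,\dots,M_s$. Substitution in~\eqref{eq:v} gives
\[
v(M_k)-v(M_{k-1})=2c\,(F/\eta_k-1),\qquad 1\le k\le s .
\]
Since the $\eta_k$ increase, $M_k$ is a maximizer exactly when $\eta_k\le F\le\eta_{k+1}$.
\end{proof}

Because $\eta_2=2c/\bigl(y_2(s_1)+y_2(s_2)+(n-4)\delta y_3\bigr)$, the four ranges of \cite[Theorem~IV.4]{MMB} are $[0,\eta_1]$, $[\eta_1,\eta_2]$, $[\eta_2,c/y_3]$ and $[c/y_3,1]$. By Theorem~\ref{thm:eff}, these are exactly the ranges in which some efficient network has, respectively, no interconnection, one, several but not all, and all of them.

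\section{Conclusion}

For two groups with $c<\delta-\delta^2$, stability and convergence rest on the fact that one interconnection already puts its owner within two steps of everyone. Below $F=c/y_3$ nobody keeps a second one, and the dynamics reduces to a monotone walk on $\{0,\dots,s\}$. With three or more groups, a link can also shorten paths to a third group, and we make no claim about that case.

\end{document}
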